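# A SHORT PROOF OF THE MEAN SQUARED ERROR EXPANSION FOR DIFFERENCE-BASED VARIANCE ESTIMATION UNDER HETEROSCEDASTICITY

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zhou, Cheng, Wang, and Tong (2015) expanded the mean squared errors of two difference-based variance estimators of order $m=n^r$, $0<r<2/7$, in heteroscedastic nonparametric regression with a Lipschitz mean and a nearly equidistant design. We give one short proof of both expansions. When the errors are padded with zeros, the leading variance term is exactly the variance of their sum of squared differences, and the rest is bounded by the Cauchy–Schwarz inequality. The proof covers every $m=o(n^{1/3})$. It requires that the products of two errors be pairwise uncorrelated, and that the fourth moments be bounded on average over the sample and over its ends. Conditions of this kind are implicit in the original proof, and the expansions can fail if either is dropped. For independent errors, one more step extends the range to $m=o(n^{1/2})$, which is the best possible for general difference sequences.

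*Key words and phrases:* Difference-based estimator, heteroscedasticity, mean squared error, nonparametric regression, zero padding.

## 1. Introduction

Suppose that we observe

$$Y_i=f(x_i)+\varepsilon_i,\qquad i=1,\ldots,n, \tag{1.1}$$

at fixed design points $x_i$. The function $f$ is unknown, and the errors have mean zero and covariance matrix $\sigma^2\Sigma$ with $\Sigma$ known. Differencing allows $\sigma^2$ to be estimated without fitting $f$. Given a sequence $a=(a_0,\ldots,a_m)$ that sums to zero, one takes

$$\hat\sigma^2(a)=\frac1{n-m}\sum_{k=1}^{n-m}\Big(\sum_{j=0}^m a_jY_{j+k}\Big)^2. \tag{1.2}$$

For independent and identically distributed (i.i.d.) errors, estimators of orders one and two go back to Rice (1984) and Gasser, Sroka, and Jennen-Steinmetz (1986). Hall, Kay, and Titterington (1990) found the asymptotic mean squared error (MSE) of (1.2) for fixed $m$ and minimized it over $a$. Dette, Munk, and Wagner (1998) studied the exact MSE through a trace formula for quadratic forms, and this has become the usual route; see, e.g., Tong, Ma, and Wang (2013) and Dai, Tong, and Tong (2022).

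The main theorem of Zhou et al. (2015), their Theorem 1, allows unequal variances and a growing order $m=n^r$ with $0<r<2/7$. Their proof, the only one we know of, also follows the trace route. It evaluates two matrix traces explicitly, treating the left end, the middle and the right end of the sample separately, and then discards the end corrections. It also estimates a covariance involving third moments, and this estimate produces the exponent $2/7$.

We show that neither calculation is needed. Put $\varepsilon_i=0$ outside $1,\ldots,n$, and sum the squared differences of the errors over all integers $k$. The variance of this sum can be read off at once, and it is exactly the leading variance term in the theorem. What separates this sum from the one in (1.2) has standard deviation $O(m)$, which is enough.

Zero padding is a classical device, known in linear prediction as the autocorrelation method (Makhoul (1975)). In variance estimation, the closest idea is that of Hao, Niu, and Xiao (2023). They removed end effects in a change-point model with i.i.d. errors by defining their estimators on a circle. Here the estimator is unchanged and the padding appears only in the proof.

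Section 2 states the results, including a brief treatment of correlated errors. Section 3 gives examples that show why the conditions are there, and Section 4 compares the argument with the original one. All remaining proofs are in Section 5.

## 2. Main Results

Write $N=n-m$ and $f_i=f(x_i)$, with $1\le m<n$. The number $\sigma^2>0$ is fixed, while the design, the errors and the difference sequences may depend on $n$. The first three assumptions are those of Zhou et al. (2015).

**Assumption 1:** $0\le x_1\le\cdots\le x_n\le1$, and $x_i-x_{i-1}=1/n+o(1/n)$ uniformly in $i$.

**Assumption 2:** $|f_j-f_i|\le M|x_j-x_i|$ for a constant $M$.

**Assumption 3:** Each $\varepsilon_i$ has a finite fourth moment.

### 2.1. Uncorrelated errors

Let $\Sigma=\mathrm{diag}(c_1,\ldots,c_n)$ with $c_i>0$ and $\sum_{i=1}^nc_i=n$, and put

$$\omega_j=\frac1N\sum_{k=1}^Nc_{j+k},\qquad b_k=\sum_{i=1}^{n-k}c_ic_{i+k}.$$

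The estimator of Hall, Kay, and Titterington (1990) is $\hat\sigma^2_{\rm H}=\hat\sigma^2(d)$, and that of Zhou et al. (2015) is $\hat\sigma^2_{\rm new}=\hat\sigma^2(d')$. Here $d$ and $d'$ are any sequences with

$$\sum_{j=0}^md_j=\sum_{j=0}^md'_j=0,\qquad \sum_{j=0}^md_j^2=\sum_{j=0}^m\omega_j{d'_j}^2=1. \tag{2.1}$$

Let $J=\{1,\ldots,m\}\cup\{n-m+1,\ldots,n\}$ index the two ends of the sample.

**Assumption 4:**

(a) The products $\varepsilon_i\varepsilon_l$, $1\le i\le l\le n$, are pairwise uncorrelated.

(b) $\sum_{i=1}^nE(\varepsilon_i^4)=O(n)$ and $\sum_{i\in J}E(\varepsilon_i^4)=O(m)$.

Part (a) holds for independent errors, and part (b) holds whenever the bound in Assumption 3 is uniform.

Assumption 4 is not printed in the original theorem, but it makes explicit what the original proof relies on. For uncorrelated errors, (a) is equivalent to the validity, for all symmetric $A$, of the trace formula for $\mathrm{var}(\boldsymbol\varepsilon^TA\boldsymbol\varepsilon)$ used there. Uniform control of the moments, as in (b), is used when the end terms of equation (5.4) of that paper are discarded. Examples 1 and 2 show that the theorem is false if either part is omitted.

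**Theorem 1.** *Let $\Sigma$ be diagonal as above, with $\min_j\omega_j\ge c_0$ for a constant $c_0>0$, and let Assumptions 1–4 hold. If $m=o(n^{1/3})$, and in particular if $m=n^r$ with $0<r<2/7$, then*

$$\mathrm{MSE}(\hat\sigma^2_{\rm new})=\frac1{N^2}\Big\{\Big(\sum_{j=0}^m{d'_j}^2\Big)^2\sum_{i=1}^n\mathrm{var}(\varepsilon_i^2)+4\sigma^4\sum_{k=1}^mb_k\Big(\sum_{j=0}^{m-k}d'_jd'_{j+k}\Big)^2\Big\}+o\Big(\frac1n\Big), \tag{2.2}$$

$$\begin{aligned}\mathrm{MSE}(\hat\sigma^2_{\rm H})=\frac1{N^2}\Big\{&\sum_{i=1}^n\mathrm{var}(\varepsilon_i^2)+4\sigma^4\sum_{k=1}^mb_k\Big(\sum_{j=0}^{m-k}d_jd_{j+k}\Big)^2\\&+\sigma^4\Big(\sum_{k=1}^N\sum_{j=0}^md_j^2c_{j+k}-N\Big)^2\Big\}+o\Big(\frac1n\Big).\end{aligned} \tag{2.3}$$

Under independence, the same argument gives the exact range of $m$.

**Theorem 2.** *If the errors in Theorem 1 are independent, then (2.2) and (2.3) hold for every $m=o(n^{1/2})$. If $m$ is not $o(n^{1/2})$, then both fail for some difference sequence and some linear $f$, with $x_i=i/n$ and i.i.d. normal errors.*

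### 2.2. Correlated errors

Zhou et al. (2015) also treated a general matrix $\Sigma=(c_{i,l})$ with $m$ fixed. We include this case for completeness. Let

$$Q_0=\sum_{k=1}^N\Big(\sum_{j=0}^ma_j\varepsilon_{j+k}\Big)^2,\qquad W=\frac{E(Q_0)}{\sigma^2}=\sum_{v=1}^N\sum_{k=0}^m\sum_{j=0}^ma_ka_jc_{j+v,k+v}.$$

**Theorem 3.** *Let $m$ be fixed, and let the $a_j$ be bounded and sum to zero. Suppose that Assumptions 1–3 hold, that $\mathrm{tr}(\Sigma)=O(n)$, and that $\sum_{i,l,p}|E(\varepsilon_i\varepsilon_l\varepsilon_p)|=O(n)$. Then*

$$\mathrm{MSE}\{\hat\sigma^2(a)\}=\frac{E(Q_0^2)}{N^2}-\frac{\sigma^4(2W-N)}N+O\Big(\frac1{n^2}\Big). \tag{2.4}$$

The two formulas in Theorem 2 of Zhou et al. (2015) correspond to $a=d$ and to $a$ scaled so that $W=N$. The bounds on $a$, on the trace and on the third moments are not stated there. The last of these holds for all jointly normal errors, and Example 4 shows that it cannot be dropped.

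## 3. Examples

We take $\sigma=1$ throughout this section. In Examples 1–3, $x_i=i/n$ and $\Sigma=I$. Thus $\omega_j=1$, and (2.2) and (2.3) coincide on taking $d=d'=a$.

### 3.1. Uncorrelated errors

In the first two examples, $f=0$, $2m\le n$ and $a=(1,0,\ldots,0,-1)/\sqrt2$. The expression in braces in (2.2) is then $V=\sum_i\mathrm{var}(\varepsilon_i^2)+N$.

**Example 1 (without Assumption 4(a)).** Let $\varepsilon_i=SZ_i$, where the $Z_i$ are i.i.d. standard normal, $S$ is independent of them, and $S^2$ equals $1/2$ or $3/2$ with equal probability. The errors are uncorrelated with bounded fourth moments, so $V/N^2=O(1/n)$. However, $E\{\hat\sigma^2(a)\mid S\}=S^2$, so the MSE is at least $\mathrm{var}(S^2)=1/4$.

**Example 2 (without Assumption 4(b)).** Let the errors be independent. Let $\varepsilon_i$ take each of the values $\pm(i+1)^{1/2}$ with probability $1/(2i+2)$, and be zero otherwise. Then $\mathrm{var}(\varepsilon_i)=1$ and $\mathrm{var}(\varepsilon_i^2)=i$. In $N\hat\sigma^2(a)=\sum_{k=1}^N(\varepsilon_k-\varepsilon_{k+m})^2/2$, the coefficient of $\varepsilon_i^2$ is $1/2$ for $i\in J$ and $1$ otherwise. Hence

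$$N^2\,\mathrm{MSE}\{\hat\sigma^2(a)\}=V-\frac34\sum_{i\in J}i\le V-\frac{3n}4,$$

and the remainder in (2.2) is not $o(1/n)$.

**Example 3 (large $m$).** Let the errors be i.i.d. standard normal. Take $a_j=(j-m/2)/s$ with $s^2=m(m+1)(m+2)/12$, so that (2.1) holds. For $f=0$ the estimator is an unbiased quadratic form in the errors. Changing $f$ to $f(x)=x$ adds the constant $s^2/n^2$ and a linear form in the errors, which by symmetry is uncorrelated with the quadratic form. The MSE therefore increases by at least

$$\frac{s^4}{n^4}\ge\frac1{144\,n}\Big(\frac{m^2}n\Big)^3.$$

The leading term in (2.2) does not involve $f$. So (2.2) can hold for both functions only if $m=o(n^{1/2})$.

### 3.2. Correlated errors

**Example 4 (without the bound on third moments).** Let $\varepsilon_i=(-1)^iS$, where $S$ is bounded with mean zero, variance one and $E(S^3)\ne0$. Take $m=1$, $a=(-1,1)/\sqrt2$ and $f(x)=x$. Let $x_i=i/n$ for even $i$ and $x_i=i/n-n^{-3/2}$ for odd $i$. Then $Q_0=2NS^2$, and the part of $N\hat\sigma^2(a)$ that is linear in the errors is

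$$L=\sum_{k=1}^N(x_{k+1}-x_k)(\varepsilon_{k+1}-\varepsilon_k)=2S\{Nn^{-3/2}+O(1/n)\}.$$

Thus $E(Q_0L)\sim4n^{1/2}E(S^3)$. By (5.4) below, the remainder in (2.4) has exact order $n^{-3/2}$.

## 4. Discussion

The proof of Theorem 1 shares two elementary facts with the original: the bound $O(m^{3/2}/n)$ on the differenced mean, and the orthogonality of the products $\varepsilon_i\varepsilon_l$, which underlies the trace formula. The saving comes from taking variances after padding. The leading term is then obtained exactly in one line, and the coefficients at the ends of the sample never have to be computed. No matrix traces, third moments or outside lemmas are used. The same lines prove (2.3), whose derivation was omitted in the original paper.

The sharpness in Theorem 2 refers to the class of all sequences satisfying (2.1). A particular sequence, such as the optimal one, may allow a larger order.

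## 5. Proofs

**Proof of Theorem 1.** Let $a$ be either $d'$ or $d$, and take $n$ large enough that $m^2\le n$. Set $a_j=0$ for $j\notin\{0,\ldots,m\}$ and $\varepsilon_i=0$ for $i\notin\{1,\ldots,n\}$. Define

$$\rho_k=\sum_ja_ja_{j+k},\qquad e_k=\sum_{j=0}^ma_j\varepsilon_{j+k}\quad(k\in\mathbb Z),\qquad g_k=\sum_{j=0}^ma_jf_{j+k}\quad(1\le k\le N).$$

By the Cauchy–Schwarz inequality and (2.1), $|\rho_k|\le\rho_0\le\max(1,1/c_0)$ and $\sum_j|a_j|=O(m^{1/2})$. We split $Q=N\hat\sigma^2(a)=\sum_{k=1}^N(e_k+g_k)^2$ as

$$Q=\underbrace{\sum_{k\in\mathbb Z}e_k^2}_{T}-\underbrace{\sum_{k\notin[1,N]}e_k^2}_{B}+\underbrace{2\sum_{k=1}^Ng_ke_k}_{L}+\underbrace{\sum_{k=1}^Ng_k^2}_{G}.$$

*The padded sum.* Since $e_k=\sum_ia_{i-k}\varepsilon_i$ and $\sum_{k\in\mathbb Z}a_{i-k}a_{l-k}=\rho_{|i-l|}$,

$$T=\rho_0\sum_{i=1}^n\varepsilon_i^2+2\sum_{k=1}^m\rho_k\sum_{i=1}^{n-k}\varepsilon_i\varepsilon_{i+k}. \tag{5.1}$$

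By Assumption 4(a) the terms are uncorrelated, and $\mathrm{var}(\varepsilon_i\varepsilon_l)=E(\varepsilon_i^2\varepsilon_l^2)=\sigma^4c_ic_l$ for $i\ne l$. Hence

$$\mathrm{var}(T)=\rho_0^2\sum_{i=1}^n\mathrm{var}(\varepsilon_i^2)+4\sigma^4\sum_{k=1}^mb_k\rho_k^2. \tag{5.2}$$

This is $O(nm)$, because $\sigma^4b_k\le\sigma^4\sum_ic_i^2\le\sum_iE(\varepsilon_i^4)=O(n)$.

*The ends.* Only errors indexed by $J$ occur in $B$. Thus $B=\sum_{i,l\in J}\beta_{il}\varepsilon_i\varepsilon_l$, where $\beta_{il}=\sum_{k\notin[1,N]}a_{i-k}a_{l-k}$ satisfies $|\beta_{il}|\le\rho_0$. By Assumption 4,

$$\mathrm{var}(B)\le2\rho_0^2\sum_{i,l\in J}E(\varepsilon_i^2\varepsilon_l^2)\le2\rho_0^2\,|J|\sum_{i\in J}E(\varepsilon_i^4)=O(m^2).$$

*The mean function.* As $g_k=\sum_ja_j(f_{j+k}-f_k)$, Assumptions 1 and 2 give $\gamma:=\max_k|g_k|=O(m^{3/2}/n)$. Therefore $G\le n\gamma^2=O(m)$. In $L=2\sum_ja_j\sum_{k=1}^Ng_k\varepsilon_{j+k}$, each inner sum has variance at most $\gamma^2\sigma^2\sum_ic_i=\gamma^2\sigma^2n$. The triangle inequality for standard deviations gives

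$$\mathrm{sd}(L)\le2\gamma\sigma n^{1/2}\sum_j|a_j|=O(m^2/n^{1/2})=O(m).$$

Consequently $Q=T+R+G$, where $G$ is a constant and $R=L-B$ has $\mathrm{sd}(R)=O(m)$.

*The bias.* We have $E(Q)-N\sigma^2=\sigma^2\Delta+G$, where $\Delta=N\sum_j\omega_ja_j^2-N$. For $a=d'$, (2.1) gives $\Delta=0$. For $a=d$, $\Delta$ is a weighted average of the numbers $N\omega_j-N$, which lie between $m-\sum_{i\in J}c_i$ and $m$. Since $\sigma^2c_i\le1+E(\varepsilon_i^4)$, it follows that $\Delta=O(m)$.

Adding the variance and the squared bias yields

$$N^2\,\mathrm{MSE}\{\hat\sigma^2(a)\}=\mathrm{var}(T)+\sigma^4\Delta^2+2\,\mathrm{Cov}(T,R)+O(m^2). \tag{5.3}$$

By (5.2), the first two terms form the expression in braces in (2.2) when $a=d'$, and in (2.3) when $a=d$. Finally, $|\mathrm{Cov}(T,R)|\le\mathrm{sd}(T)\,\mathrm{sd}(R)=O(n^{1/2}m^{3/2})$. So the last two terms are $o(n)$ when $m=o(n^{1/3})$. Dividing by $N^2\sim n^2$ completes the proof. ∎

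**Proof of Theorem 2.** The only restriction on $m$ used to obtain (5.3) was $m^2\le n$. Let $T_0$ consist of the squares in (5.1) together with the cross products that have both indices in $J$. Bounding these cross products as we did for $B$ gives $\mathrm{var}(T_0)=O(n+m^2)=O(n)$.

Every term of $T-T_0$ is a multiple of some $\varepsilon_i\varepsilon_l$ with $i\ne l$ and with $i,l$ not both in $J$. Such a term is uncorrelated with $B$ by Assumption 4(a). It is also uncorrelated with $L$, because independence gives $E(\varepsilon_i\varepsilon_l\varepsilon_p)=0$ for every $p$. Hence

$$\mathrm{Cov}(T,R)=\mathrm{Cov}(T_0,R)=O(n^{1/2}m),$$

and the last two terms of (5.3) are $o(n)$ when $m=o(n^{1/2})$. The second assertion is Example 3. ∎

**Proof of Theorem 3.** With $Q$, $L$ and $G$ defined as above, $Q=Q_0+L+G$. Since $m$ is fixed, $\max_k|g_k|=O(1/n)$. Thus $G=O(1/n)$ and $L=\sum_ih_i\varepsilon_i$ with $\max_i|h_i|=O(1/n)$. The bound on $\mathrm{tr}(\Sigma)$ and the Cauchy–Schwarz inequality give $E(Q_0)=O(n)$ and $E(L^2)\le\sigma^2\mathrm{tr}(\Sigma)\sum_ih_i^2=O(1)$. Expanding the square and using $E(L)=0$, we obtain

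$$E(Q-N\sigma^2)^2=E(Q_0-N\sigma^2)^2+2E(Q_0L)+O(1). \tag{5.4}$$

So far the bound on third moments has not been used. The quadratic form $Q_0$ has bounded coefficients, so that bound gives

$$|E(Q_0L)|\le O(1/n)\sum_{i,l,p}|E(\varepsilon_i\varepsilon_l\varepsilon_p)|=O(1).$$

Dividing (5.4) by $N^2$ and substituting $E(Q_0)=\sigma^2W$ gives (2.4). ∎

## References

Dai, W., Tong, X. and Tong, T. (2022). Optimal-$k$ difference sequence in nonparametric regression. arXiv:2211.15087.

Dette, H., Munk, A. and Wagner, T. (1998). Estimating the variance in nonparametric regression – what is a reasonable choice? *J. Roy. Statist. Soc. Ser. B* **60**, 751-764.

Gasser, T., Sroka, L. and Jennen-Steinmetz, C. (1986). Residual variance and residual pattern in nonlinear regression. *Biometrika* **73**, 625-633.

Hall, P., Kay, J. W. and Titterington, D. M. (1990). Asymptotically optimal difference-based estimation of variance in nonparametric regression. *Biometrika* **77**, 521-528.

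Hao, N., Niu, Y. S. and Xiao, H. (2023). Equivariant variance estimation for multiple change-point model. *Electron. J. Statist.* **17**, 3811-3853.

Makhoul, J. (1975). Linear prediction: a tutorial review. *Proc. IEEE* **63**, 561-580.

Rice, J. A. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.* **12**, 1215-1230.

Tong, T., Ma, Y. and Wang, Y. (2013). Optimal variance estimation without estimating the mean function. *Bernoulli* **19**, 1839-1854.

Zhou, Y., Cheng, Y., Wang, L. and Tong, T. (2015). Optimal difference-based variance estimation in heteroscedastic nonparametric regression. *Statist. Sinica* **25**, 1377-1397.
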